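# ZERO–ONE LAWS FOR CONTINUOUS DESCENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a continuous convex function on a real Banach space. We prove that, for all descent vector fields outside a $\sigma$-porous set, $f$ tends to its infimum along every trajectory defined on $[0,\infty)$. No further assumption on $f$ or on the trajectory is needed. For continuous vector fields we then establish two zero–one laws. In dimension at least two, convergence which is stable under small persistent errors and uniform on bounded sets of initial points holds outside a $\sigma$-porous set if $f$ has a bounded minimizing sequence and is Lipschitzian on bounded sets. Otherwise it holds only on a $\sigma$-porous set. Norm convergence of all trajectories with asymptotically vanishing errors holds outside a $\sigma$-porous set if the minimizers form a nonempty subset of a line and attract all bounded minimizing sequences. Otherwise it too holds only on a $\sigma$-porous set.

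*2020 Mathematics Subject Classification.* 37L99, 47J35, 54E52, 90C25.

*Key words and phrases.* Banach space, convex function, descent method, porous set, regular vector field.

## 1. Introduction

A continuous descent method for a convex function $f$ on a Banach space $X$ is a differential equation $x'=Vx$ whose vector field never points in a direction in which $f$ increases. Reich and Zaslavski [13] proved two convergence theorems for such methods. The first concerns trajectories which spend an infinite time in some ball. The second concerns perturbed trajectories, and requires $f$ to be coercive and Lipschitzian on bounded sets. Both apply to regular vector fields, and most fields are known to be regular under two assumptions on $f$ [12].

In this paper we determine which of these hypotheses are needed for most vector fields. The conclusion of the first theorem needs none of them. The conclusion of the second does not need coercivity, and we find the exact condition under which it holds. We also characterize the functions $f$ for which the trajectories themselves converge.

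The word "most" has the following meaning. A subset $\mathcal E$ of a complete metric space is *porous* if there are $\alpha,r_0>0$ such that every closed ball of radius $r\le r_0$ contains a closed ball of radius $\alpha r$ which misses $\mathcal E$. A countable union of porous sets is *$\sigma$-porous*. A property holds for *most* elements if it holds outside a $\sigma$-porous set. By Baire's theorem, a property and its negation cannot both hold for most elements.

Section 2 fixes the setting and reviews earlier work. Our results are stated in Section 3, and Section 4 contains auxiliary results. Theorems 3.1 and 3.2 are proved in Section 5, Theorem 3.3 in Section 6, and Theorem 3.5 in Section 7.

## 2. Regular vector fields

Throughout, $X\neq\{0\}$ is a real Banach space and $f:X\to\mathbb R$ is convex and continuous. Put $m=\inf f\in[-\infty,\infty)$, and let $S$ be the possibly empty set of minimizers. We write $B(x,r)$ for a closed ball and $B_r=B(0,r)$. The right-hand directional derivative
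$$f^0(x,h)=\max\{l(h):l\in\partial f(x)\}$$
is sublinear in $h$, and
$$f(y)\le f(x)\quad\Longrightarrow\quad f^0(x,y-x)\le0. \tag{2.1}$$

Let $\mathcal A$ be the set of all $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ for every $x$. It is complete in the metric
$$\rho(V,W)=\sum_{n=1}^\infty2^{-n}\frac{\|V-W\|_n}{1+\|V-W\|_n},\qquad \|V\|_n=\sup_{x\in B_n}\|Vx\|.$$
The closed subsets $\mathcal A_c$, $\mathcal A_u$ and $\mathcal A_{au}$ consist, respectively, of the fields which are continuous, uniformly continuous on bounded sets, and uniformly continuous on each set $B_n\cap\{f\ge c\}$ with $c>m$. We put $\mathcal A_{auc}=\mathcal A_{au}\cap\mathcal A_c$.

The following two assumptions come from [12, 13].

**A1.** The function $f$ has a bounded minimizing sequence.

**A2.** The function $f$ is Lipschitzian on bounded sets.

Assumption A1 implies $m>-\infty$. Assumption A2 is equivalent to $f$ being bounded above on bounded sets, and it fails for some $f$ on every infinite-dimensional Banach space [7].

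A *$\delta$-trajectory* of $V$ is an indefinite Bochner integral $x$, defined on $[0,T]$ or on $[0,\infty)$, such that $\|x'(t)-V(x(t))\|\le\delta$ a.e. It is *exact* if $\delta=0$. An indefinite Bochner integral $x$ on $[0,\infty)$ is an *asymptotic trajectory* if, for each $\delta>0$, this inequality holds a.e. on some half-line. An *asymptotic $\delta$-trajectory* has both properties.

For every continuous convex $h:X\to\mathbb R$ and every such curve $x$, the function $h\circ x$ is locally absolutely continuous and
$$(h\circ x)'(t)=h^0(x(t),x'(t))\quad\text{a.e.} \tag{2.2}$$
See [13, Proposition 3.1], whose proof uses no lower bound for $h$. In particular, $f$ is nonincreasing along exact trajectories.

A field $V\in\mathcal A$ is *regular* if $f^0(x,Vx)$ is bounded above by a negative constant on each set $B_n\cap\{f\ge c\}$ with $c>m$. Under A1 and A2, most fields in $\mathcal A$, $\mathcal A_c$, $\mathcal A_{au}$ and $\mathcal A_{auc}$ are regular, and so are most fields in $\mathcal A_u$ if $S\ne\emptyset$ [12].

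Let $V$ be regular and let $m>-\infty$. Theorem 3.2 of [13] gives $f(x(t))\to m$ for each exact trajectory which spends an infinite time in some ball. Theorem 3.3 of [13] shows that, if $f$ is coercive and A2 holds, then $V$ has the following property.

**(U)** For each $K>0$ and $c>m$ there are $N,\delta>0$ such that every $\delta$-trajectory starting in $B_K$ satisfies $f(x(t))\le c$ for all $t\ge N$ in its domain.

Aizicovici, Reich and Zaslavski treated nonconvex Lipschitzian functions in [1, 2]. In [3–6] they obtained generic norm convergence and its stability, in related spaces of vector fields. The setting there is a coercive convex function with a minimizer to which every minimizing sequence converges. Criteria for regularity appear in [14].

Regularity alone does not suffice in the noncoercive case. On $\mathbb R^2$, the field $V(s,t)=(1,-te^{-s^2})$ is regular for $f(s,t)=t^2$, but $f$ has a positive limit along the trajectory starting at $(0,1)$. Our results therefore concern most fields, rather than all regular ones.

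## 3. Continuous descent methods

From now on, $\mathcal M$ denotes $\mathcal A$ or $\mathcal A_c$. If A2 holds, it may also denote $\mathcal A_{au}$ or $\mathcal A_{auc}$. If A2 holds and $S\neq\emptyset$, it may also denote $\mathcal A_u$. This includes all the cases covered by [12]. Put
$$\tau(x,c)=\log\bigl(1+(f(x)-c)^+\bigr).$$

**Theorem 3.1.** *Most $V\in\mathcal M$ have the following property. For each $K>0$ and $c>m$ there are $\delta,C>0$ such that every $\delta$-trajectory starting in $B_K$ and defined on $[0,C\tau(x(0),c)]$ meets $\{f\le c\}$ during this interval. In particular,*
$$\lim_{t\to\infty}f(x(t))=\inf f$$
*for every exact trajectory defined on $[0,\infty)$.*

For $\mathcal A$ and $\mathcal A_c$, the function $f$ is here an arbitrary continuous convex function. It need not even be bounded below. The next two theorems identify the roles of A1 and A2.

**Theorem 3.2.** (i) *Assume A1. Then most $V\in\mathcal M$ have the following property. For each $K>0$ and $c>m$ there are $\delta,C,R>0$ such that every $\delta$-trajectory starting in $B_K$ stays in $B_R$ and satisfies*
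$$f(x(t))\le c\quad\text{for all }t\ge C\tau(x(0),c)\text{ in its domain.}$$
*Moreover, every asymptotic trajectory is bounded and satisfies $f(x(t))\to m$.*

(ii) *Assume that A1 fails and $\dim X\ge2$. Then for most $V\in\mathcal A_c$, every $x_0\in X$ and every $\delta>0$, there is an asymptotic $\delta$-trajectory starting at $x_0$ with $\limsup_{t\to\infty}f(x(t))=\infty$.*

**Theorem 3.3.** *Assume that A2 fails. Then most $V\in\mathcal A_c$ have the following property. For each $c\in\mathbb R$ there is $K>0$ such that, for every $T>0$, there is $x_T\in B_K$ for which all $1$-trajectories on $[0,T]$ starting at $x_T$ stay in $\{f>c\}$.*

**Corollary 3.4.** *Let $\dim X\ge2$. If A1 and A2 both hold, then most $V\in\mathcal A_c$ have property (U). Otherwise, the set of $V\in\mathcal A_c$ with property (U) is $\sigma$-porous.*

The convergence of the trajectories themselves is governed by the following condition.

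**(W)** The set $S$ is nonempty and contained in an affine line, and $\operatorname{dist}(x_i,S)\to0$ for every bounded minimizing sequence $\{x_i\}$.

**Theorem 3.5.** (i) *If (W) holds, then for most $V\in\mathcal A_c$ every asymptotic trajectory converges in norm to a minimizer of $f$.*

(ii) *If (W) fails, then for most $V\in\mathcal A_c$ there are $\delta>0$ and a nonempty open set $E$ such that no asymptotic $\delta$-trajectory starting in $E$ converges in norm. In particular, no exact trajectory on $[0,\infty)$ starting in $E$ converges in norm.*

As in [13], we do not assert that exact trajectories exist, since Peano's theorem fails in infinite dimensions. For continuous fields, the next proposition shows that the statements about approximate trajectories are not vacuous.

**Proposition 3.6.** *For most $V\in\mathcal A_c$, every $x_0\in X$ and every $\delta>0$, there is an asymptotic $\delta$-trajectory starting at $x_0$.*

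The device of adding to a field a small multiple of a field pointing toward a good point comes from the earlier work [3, 11, 12]. We combine it with barriers placed far from the origin. The negative results rest mainly on a field which drives all approximate trajectories along a long polygonal path (Lemma 6.1). This is related in spirit to the fixed-point-free maps of Klee [8] and of Lin and Sternfeld [10]. Here the motion must also decrease a prescribed convex function.

## 4. Auxiliary results

Each space $\mathcal M$ is a convex cone which is stable under multiplication by Lipschitzian functions $X\to[0,1]$. We often use the following elementary fact.

**(∗)** If $h$ is absolutely continuous on $[t_0,t_1]$, $h(t_0)\le b$, and $h'\le0$ a.e. on $\{b<h<b+\epsilon\}$ for some $\epsilon>0$, then $h\le b$ on $[t_0,t_1]$.

**Lemma 4.1.** *A set $\mathcal E\subset\mathcal M$ is porous if one of the following conditions holds.*

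(a) *There are $n\in\mathbb N$ and $\beta\in(0,1]$ such that, for each $V\in\mathcal E$ and $\gamma\in(0,1]$, some $V'\in\mathcal M$ satisfies $\sup_X\|V'x-Vx\|\le\gamma$ and $\|W-V'\|_n>\beta\gamma$ for all $W\in\mathcal E$.*

(b) *There are $d,n_0\in\mathbb N$ and $\beta\in(0,1]$ such that, for each $V\in\mathcal E$ and $n\ge n_0$, some $V'\in\mathcal M$ coincides with $V$ on $B_n$ and satisfies $\|W-V'\|_{n+d}>\beta$ for all $W\in\mathcal E$.*

*Proof.* If $\epsilon\le1$ and $\rho(V,W)\le2^{-n-1}\epsilon$, then $\|V-W\|_n\le\epsilon$. Consider a ball of small radius $r$. If the concentric ball of radius $r/2$ misses $\mathcal E$, we are done. Otherwise it contains some $V\in\mathcal E$.

In case (a), take $\gamma=r/4$. In case (b), take $n$ with $r/8<2^{-n}\le r/4$. In both cases $\rho(V,V')\le r/4$. The ball about $V'$ of radius $2^{-n-3}\beta r$, respectively $2^{-d-4}\beta r$, lies in the original ball and misses $\mathcal E$. ◇

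**Lemma 4.2.** *Let $F:X\to\mathbb R$ be convex with finite infimum $m$, and let $\{y_i\}$ be a minimizing sequence. There is a locally Lipschitzian curve $\xi:(m,\infty)\to\operatorname{conv}\{y_i\}$ such that $F(\xi(t))\le t$ for all $t>m$.*

*Proof.* Pass to a subsequence with $F(y_j)\le m+2^{-j-1}$ for $j\ge0$. Put $\xi(m+2^{-j})=y_j$, interpolate affinely, and let $\xi=y_0$ on $[m+1,\infty)$. The inequality follows from convexity. ◇

We call $V$ *strongly regular* if for each $n\in\mathbb N$ and $c>m$ there is $\delta>0$ such that
$$l(Vx)\le-\delta\|l\|\qquad\text{whenever }x\in B_n,\ f(x)\ge c,\ l\in\partial f(x). \tag{4.1}$$
Let $\nu(x)=\|x\|$ and $\Sigma_n=\{x:n+1\le\|x\|\le n+2\}$.

**Proposition 4.3.** *Most $V\in\mathcal M$ have the following properties.*

(P1) *$V$ is strongly regular.*

(P2) *For each $c>m$ there are infinitely many $n$ such that $\nu^0(x,Vx)\le-1$ for all $x\in\Sigma_n\cap\{f\ge c\}$. If A1 holds, there are infinitely many $n$ for which this inequality holds on all of $\Sigma_n$.*

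(P3) *For each $\epsilon\in(0,1]$ there are infinitely many $n$ such that $\|Vx\|\le\epsilon$ on $\Sigma_n$.*

*Proof.* It suffices to treat rational $c$ and $\epsilon$. Given $c>m$, choose $y\in X$ and $r>0$ with $f<c$ on $B(y,r)$. Let $\psi:\mathbb R\to[0,1]$ be Lipschitzian, equal to $0$ on $(-\infty,f(y)]$ and to $1$ on $[c,\infty)$. By (2.1), the field
$$U_cx=\psi(f(x))(y-x)$$
belongs to $\mathcal A_c$. Under A2 it belongs to $\mathcal A_u$. Thus $U_c\in\mathcal M$. Also put $\chi_n(x)=\min\{1,(\|x\|-n)^+\}$.

(P1) Fix $n$ and $c$. If $f(x)\ge c$, $l\in\partial f(x)$ and $\|h\|\le r$, then
$$l(y+h-x)\le f(y+h)-f(x)\le0.$$
Hence $l(U_cx)\le-r\|l\|$. Let $D=\|y\|+n+1+r$. Given $V$ and $\gamma$, put
$$V'=V+\gamma D^{-1}(1-\chi_n)U_c.$$
Then $\sup_X\|V'x-Vx\|\le\gamma$. Every $W$ with $\|W-V'\|_n\le\gamma r/(2D)$ satisfies (4.1) with $\delta=\gamma r/(2D)$. By Lemma 4.1(a), the fields which satisfy (4.1) for no $\delta>0$ form a porous set.

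(P2) Suppose that $U\in\mathcal M$ satisfies $\|Ux+x\|\le D$ on a set $Y\subset X$. For $n\ge D+1$, put $V'=(1-\chi_n)V+\chi_nU$. If $\|W-V'\|_{n+2}\le1$ and $x\in\Sigma_n\cap Y$, then
$$\nu^0(x,Wx)\le\nu^0(x,-x)+D+1=-\|x\|+D+1\le-1.$$
By Lemma 4.1(b), for each $j$ the fields for which no $n\ge j$ has the required property on $\Sigma_n\cap Y$ form a porous set.

For the first assertion, take $U=U_c$ and $Y=\{f\ge c\}$. For the second, take $Y=X$. If $S$ contains a point $p$, let $Ux=p-x$. If $S=\emptyset$, let $Ux=\xi(f(x))-x$, where $\xi$ comes from Lemma 4.2 and a bounded minimizing sequence. This field belongs to $\mathcal A_c$, and under A2 to $\mathcal A_{auc}$. So in all cases $U\in\mathcal M$.

(P3) Argue in the same way with $V'=(1-\chi_n)V$, $d=2$ and $\beta=\epsilon$. ◇

**Lemma 4.4.** *Let $V$ be strongly regular, $R>0$ and $c>m$. There are $\delta\in(0,1]$ and $\omega>0$ such that every $\delta$-trajectory satisfies*
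$$(f\circ x)'(t)\le-\omega\bigl(f(x(t))-c+1\bigr)$$
*for a.e. $t$ with $\|x(t)\|\le R$ and $f(x(t))\ge c$.*

*Proof.* Choose $\delta\le1$ such that (4.1) holds with $2\delta$ for some $n\ge R$. Fix $y$ with $f(y)<c$. For a.e. $t$ in question and every $l\in\partial f(x(t))$, we have $l(x'(t))\le-\delta\|l\|$ and
$$(R+\|y\|)\|l\|\ge f(x(t))-f(y)\ge\min\{1,c-f(y)\}\bigl(f(x(t))-c+1\bigr).$$
Now apply (2.2). ◇

*Proof of Proposition 3.6.* Let $V\in\mathcal A_c$ satisfy (P3), and let $0<\delta\le1$. By the approximation lemma of Lasota and Yorke [9], there is a locally Lipschitzian $\tilde V:X\to X$ with $\sup_X\|\tilde Vx-Vx\|\le\delta$. Since $\tilde V$ is bounded on bounded sets, a maximal forward solution of $x'=\tilde Vx$ is either global or unbounded. There are infinitely many shells $\Sigma_n$ on which $\|\tilde Vx\|\le2$, and crossing each of them takes time at least $1/2$. So every maximal forward solution is global. Concatenate such solutions, using accuracy $\delta/j$ on $[j-1,j]$. ◇

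## 5. Proofs of Theorems 3.1 and 3.2

Let $V$ satisfy (P1)–(P3).

*Proof of Theorem 3.1.* Given $K$ and $c$, choose $n\ge K$ as in (P2). Take $\delta$ and $\omega$ from Lemma 4.4 with $R=n+1$, and put $C=1/\omega$. Let $x$ be a $\delta$-trajectory starting in $B_K$, and put $T=C\tau(x(0),c)$.

Suppose that $f(x(t))>c$ on $[0,T]$. For a.e. $t\le T$ with $x(t)\in\Sigma_n$, we have
$$(\nu\circ x)'(t)\le-1+\delta\le0. \tag{5.1}$$
By (∗), $x$ stays in $B_{n+1}$ on $[0,T]$. Lemma 4.4 now gives
$$f(x(T))-c+1\le e^{-\omega T}\bigl(f(x(0))-c+1\bigr)=1,$$
a contradiction. The last assertion follows because $f$ is nonincreasing along exact trajectories and $c>m$ is arbitrary. ◇

*Proof of Theorem 3.2(i).* In the preceding proof, choose $n$ such that the inequality in (P2) holds on all of $\Sigma_n$. By (5.1) and (∗), every $1$-trajectory starting in $B_n$ stays in $B_{n+1}$. A $\delta$-trajectory starting in $B_K$ meets $\{f\le c\}$ by time $C\tau(x(0),c)$, if it is defined that long. By Lemma 4.4 and (∗), it then remains in this set.

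An asymptotic trajectory is a $1$-trajectory from some time on. Since $n$ can be arbitrarily large, it is contained in some ball $B_K$. Given $c>m$, it is also a $\delta$-trajectory from some time on, where $\delta$ corresponds to $K$ and $c$. Hence $\limsup_{t\to\infty}f(x(t))\le c$. ◇

*Proof of Theorem 3.2(ii).* Since A1 fails, $f$ is not constant. It therefore has a nonzero subgradient, so $f(tv)\to\infty$ as $t\to\infty$ for some unit vector $v$.

We claim that for all $x_0\in X$, $\delta\in(0,1]$ and $b\in\mathbb R$, there is a $\delta$-trajectory on an interval $[0,T]$, $T\ge1$, with $x(0)=x_0$ and $f(x(T))\ge b$.

By (P3), choose $n\ge\|x_0\|$ with $\|Vx\|\le\delta/2$ on $\Sigma_n$ and $f((n+1)v)\ge b$. The number $c=\inf_{B_{n+1}}f$ is finite, and $c>m$ because A1 fails. Apply Lemma 4.4 with this $c$ and $R=n+1$. For small $\delta'\le\delta$, a $\delta'$-trajectory satisfies $(f\circ x)'\le-\omega$ a.e. while it is in $B_{n+1}$, so it cannot stay there forever. Such a trajectory on $[0,\infty)$ starting at $x_0$ exists by the proof of Proposition 3.6.

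Follow it until it reaches the sphere of radius $n+1$. Then move along this sphere, within a two-dimensional subspace and with speed at most $\delta/2$, to the point $(n+1)v$. Rest there for one unit of time. This proves the claim.

Concatenating the curves given by the claim, with accuracy $\delta/j$ and $b=j$ at the $j$th step, completes the proof. ◇

## 6. Proof of Theorem 3.3

We first describe how to insert a local field into a global one. Let $G$ be open, let $Z\subset G$ be closed in $X$, and let $U:G\to X$ be bounded and continuous with $f^0(x,Ux)\le0$. Trajectories of $U$ are understood to take values in $G$.

Choose a continuous $\chi:X\to[0,1]$ which equals $1$ on a neighborhood of $Z$ and whose closed support lies in $G$. For $V\in\mathcal A_c$, we call
$$V'=(1-\chi)V+\chi U\in\mathcal A_c$$
the field obtained by *gluing $U$ into $V$*. It has the following property.

**(G)** Let $x_0\in Z$ and $T\le\infty$. Suppose that all $\kappa$-trajectories of $U$ starting at $x_0$ stay in $Z$ up to time $T$. If $\|Wx-V'x\|\le\kappa/2$ on $G$, then the same is true of all $(\kappa/2)$-trajectories of $W$ starting at $x_0$.

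Indeed, such a trajectory is a $\kappa$-trajectory of $U$ until slightly after its first exit time from $Z$. So this exit time cannot be less than $T$.

We also use the variation of constants formula: if $u'=g-u+e$, then
$$u(t)=e^{-t}u(0)+\int_0^te^{s-t}\bigl(g(s)+e(s)\bigr)\,ds. \tag{6.1}$$

**Lemma 6.1.** *Let $F:X\to\mathbb R$ be continuous and convex. Let $M\ge1$, $a=1/(1000M)$ and $\eta=a/4$. Suppose that $y_k\in B_M$ and $l_k\in X^*$, $k\in\mathbb Z$, satisfy $\|l_k\|\le1$ and the following conditions:*

(a) *$l_k(u)\to0$ as $k\to-\infty$, for each $u\in X$;*

(b) *$|l_j(y_k)|\le\eta$ whenever $j<k$;*

(c) *if $\|u\|<3M$ and $l_k(u)>2a$, then $F(y_{k+1})\le F(u)$.*

*Put $\lambda(u)=\sup_kl_k(u)$ and*
$$G=\{u:\|u\|<3M,\ \lambda(u)>3a\},\qquad Z=\{u\in B_{2M}:\lambda(u)\ge7a/2\},$$
$$E_k=\{u\in B_{2M}:l_k(u)\ge1/16,\ l_j(u)\le a\text{ for all }j<k\}.$$
*Then there is a continuous $U:G\to B_{4M}$ with $F^0(u,Uu)\le0$ and the following property. If $l_{k+1}(y_{k+1})=1$, then for each $\eta$-trajectory of $U$ starting in $E_k$ there is $t_2\ge1$ such that the trajectory stays in $Z$ up to time $t_2$ and, if defined at $t_2$, belongs to $E_{k+1}$ at that time.*

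*Proof.* The function $\lambda$ is Lipschitzian, so $G$ is open and $Z$ is closed. Let $\phi:\mathbb R\to[0,1]$ be continuous, equal to $0$ on $(-\infty,2a]$ and to $1$ on $[3a,\infty)$. On $G$, define
$$w_k(u)=\phi(l_k(u))\prod_{j<k}\bigl(1-\phi(l_j(u))\bigr),\qquad g(u)=\sum_kw_k(u)y_{k+1},\qquad Uu=g(u)-u.$$

Fix $u\in G$. By (a), the functions $\phi\circ l_j$ vanish on $B(u,a)$ for all sufficiently negative $j$. Also, some $\phi\circ l_k$ equals $1$ near $u$. Hence the sum is locally finite, $\sum_kw_k=1$, and $U$ is continuous with values in $B_{4M}$. By (c) and convexity, $F(g(u))\le F(u)$. Thus $F^0(u,Uu)\le0$.

Now fix $k$ with $l_{k+1}(y_{k+1})=1$. On the open set
$$O=\Bigl\{u\in G:\sup_{j<k}l_j(u)<2a,\ \max\{l_k(u),l_{k+1}(u)\}>3a\Bigr\}$$
we have
$$g(u)=\phi(l_k(u))\,y_{k+1}+\bigl(1-\phi(l_k(u))\bigr)\,y_{k+2}. \tag{6.2}$$
Let $u(\cdot)$ be an $\eta$-trajectory with $u(0)\in E_k\subset O$. Put
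$$b=l_k(u(0)),\qquad t_1=\log\frac b{4a},\qquad t_2=t_1+\log8.$$
Then $e^{-t_1}\le64a$, so $t_1\ge1$.

Suppose that $t\le t_2$ and $u([0,t))\subset O$. By (6.1), (6.2) and (b), we have $\|u(t)\|\le2M$ and
$$|l_j(u(t))-e^{-t}l_j(u(0))|\le(1-e^{-t})\,a/2\qquad(j\le k). \tag{6.3}$$
In particular, $l_j(u(t))\le a$ for all $j<k$.

If $t\le t_1$, then (6.3) gives $l_k(u(t))\ge7a/2$.

If $t\ge t_1$, the same bound holds throughout $[0,t_1]$, so $g(u(s))=y_{k+1}$ on that interval. By (6.1),
$$l_{k+1}(u(t_1))\ge1-\eta-(2M+1)e^{-t_1}\ge1-\eta-192Ma\ge3/4.$$
Since $l_{k+1}\circ g\ge-\eta$ on $O$, another application of (6.1) gives
$$l_{k+1}(u(t))\ge\frac34\cdot\frac18-2\eta\ge\frac1{16}.$$

In both cases $u(t)\in O\cap Z$. Since $O$ is open, the trajectory remains in $O\cap Z$ up to time $t_2$. Finally, (6.3) gives $l_k(u(t_2))\le a$, so $u(t_2)\in E_{k+1}$. ◇

*Proof of Theorem 3.3.* Since A2 fails, there are $R\ge8$ and points $x_i\in B_R$ with $m<f(x_i)\to\infty$. Let $h_i$ be a subgradient of $f$ at $x_i$, divided by its norm. The subgradient inequality gives
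$$h_i(x)\ge R\quad\Longrightarrow\quad f(x)\ge f(x_i). \tag{6.4}$$
Applying (6.4) to arbitrarily large positive and negative multiples of a fixed $x$, we see that $h_i(x)\to0$. (This link between unbounded convex functions and weak\* null sequences goes back to [7].)

Take $M=2$, let $a$ and $\eta$ be as in Lemma 6.1, and put $\sigma=R/a$. Then $\sigma\eta\ge2$. Fix an integer $d\ge12\sigma$, and a unit vector $v$ on which some subgradient of $f$ is positive.

It suffices to show that, for each integer $c$, the fields for which no $K$ has the stated property form a porous set. Put $z=(n+6\sigma)v$. For all sufficiently large $n$, we have $f>c$ on $B(z,6\sigma)$. The interior of this ball lies in $B_{n+d}\setminus B_n$. Let $F(u)=f(z+\sigma u)$.

Put $y_k=0$ and $l_k=0$ for $k\ge1$. For $k=0,-1,-2,\dots$ in turn, choose an index $i_k$, larger than those already chosen, such that $l_k=h_{i_k}$ satisfies
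$$|l_k(y_j)|\le\eta\ \ (j>k),\qquad|l_k(z)|\le R,\qquad f(x_{i_k})\ge F(y_{k+1}).$$
Then choose $y_k\in B_2$ with $l_k(y_k)=1$.

Conditions (a) and (b) of Lemma 6.1 hold. If $l_k(u)>2a$, then $l_k(z+\sigma u)>R$, so (c) follows from (6.4). Let $U$, $G$ and $Z$ be given by that lemma.

For each $N\ge1$ we have $y_{-N}\in E_{-N}$. Applying the lemma for $k=-N,\dots,-1$, we find that all $\eta$-trajectories of $U$ starting at $y_{-N}$ stay in $Z$ up to time $N$. Define $\hat U(z+\sigma u)=\sigma Uu$. Since $\sigma\eta\ge2$, all $2$-trajectories of $\hat U$ starting at $z+\sigma y_{-N}$ stay in $z+\sigma Z$ up to time $N$.

Given $V\in\mathcal A_c$, glue $\hat U$ into $V$ to obtain $V'$. Then $V'=V$ on $B_n$. By (G), every $W\in\mathcal A_c$ with $\|W-V'\|_{n+d}\le1$ has the stated property, with $K=n+d$ and $x_T=z+\sigma y_{-N}$ for any $N>T$. Lemma 4.1(b) completes the proof. ◇

*Proof of Corollary 3.4.* Under A2, $\tau(\cdot,c)$ is bounded on $B_K$. So if A1 and A2 hold, Theorem 3.2(i) gives (U). If A1 fails, apply Theorem 3.2(ii). If A2 fails, apply Theorem 3.3 together with Proposition 3.6. ◇

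## 7. Proof of Theorem 3.5

*Proof of (i).* Condition (W) implies A1. By Theorem 3.2(i), for most $V$ every asymptotic trajectory is bounded and satisfies $f(x(t))\to m$. By (W), $\operatorname{dist}(x(t),S)\to0$. Since $S$ lies in a line, every sequence $x(t_i)$ with $t_i\to\infty$ has a subsequence converging to a point of $S$. This settles the case where $S$ is a singleton.

Otherwise, choose $l\in X^*$ of norm one which is injective on $S$, and a countable dense set $\Delta\subset S$. For each $p\in\Delta$, the set
$$\{V\in\mathcal A_c:l(Vp)=0\}$$
is porous. To see this, take $q\in S\setminus\{p\}$ and $n\ge\|p\|$. Put $Ux=(1-\chi_n(x))(q-x)/D$, where $D$ is so large that $\|Ux\|\le1$ on $X$. Then Lemma 4.1(a) applies with $V'=V+\gamma U$ and $\beta=|l(Up)|/2$. We may therefore assume that $l(Vp)\ne0$ for every $p\in\Delta$.

Suppose that an asymptotic trajectory $x$ does not converge. Then it has two distinct cluster points in $S$, so there is $p\in\Delta$ with
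$$\liminf_{t\to\infty}l(x(t))<l(p)<\limsup_{t\to\infty}l(x(t)). \tag{7.1}$$
If $t_i\to\infty$ and $l(x(t_i))\to l(p)$, then $x(t_i)\to p$. Since $V$ is continuous and the errors tend to zero, there are $\epsilon,t_0>0$ such that $l(x'(t))$ has the sign of $l(Vp)$ for a.e. $t\ge t_0$ with $|l(x(t))-l(p)|<\epsilon$. By (∗), after time $t_0$ the function $l\circ x$ can cross the value $l(p)$ in only one direction. This contradicts (7.1). ◇

For (ii) we construct arbitrarily small traps near every minimizer. The constant $\kappa$ below does not depend on the size of the trap, and this is what yields porosity.

**Lemma 7.1.** *Assume that $S\neq\emptyset$ and that (W) fails. There is $\kappa\in(0,1]$ with the following property. For each $p\in S$ and $s>0$ there are sets $E\subset Z\subset G\subset B(p,s)$, with $E\ne\emptyset$ and $G$ open, $E$ open and $Z$ closed, and a continuous $U:G\to B_1$ such that:*

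1. *$f^0(x,Ux)\le0$ on $G$;*
2. *all $\kappa$-trajectories of $U$ starting in $E$ stay in $Z$;*
3. *$\|Ux\|>\kappa$ for all $x\in Z\cap S$.*

*Proof.* We shall find $M\ge1$ and $\eta\in(0,1]$ depending only on $f$. For given $p$ and $s$, we then choose $q$ and $\sigma>0$ with $B(q,3M\sigma)\subset B(p,s)$, and put $F(u)=f(q+\sigma u)$. We construct $E\subset Z\subset G\subset B_{3M}$ and $U:G\to B_{4M}$ which satisfy 1–3 with $F$, $\operatorname{argmin}F$ and $\eta$ in place of $f$, $S$ and $\kappa$. After a linear change of time, the field $q+\sigma u\mapsto Uu/(4M)$ then proves the lemma with $\kappa=\eta/(4M)$.

*Case 1: $S$ is not contained in a line.* Take $M=2$ and $\eta=1/4$. The set $S\cap B(p,s/2)$ contains a nondegenerate triangle. Hence there are $q\in B(p,s/2)$, $0<\sigma\le s/12$ and a two-dimensional subspace $Y$ such that $q+\sigma(Y\cap B_2)\subset S$.

By Auerbach's lemma and the Hahn–Banach theorem, there are real-linear maps $J:\mathbb C\to Y$ and $P:X\to\mathbb C$ of norm at most $\sqrt2$ with $PJ=\mathrm{id}$. Put
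$$G=\{u:\|u\|<6,\ Pu\ne0\},\qquad Z=\{u\in B_4:|Pu|\ge1/2\},$$
$$g(u)=J\Bigl((1+i)\frac{Pu}{|Pu|}\Bigr),\qquad Uu=g(u)-u.$$
Let $E$ be the interior of $Z$, which contains $J1$.

Since $g(u)\in Y\cap B_2$ minimizes $F$, property 1 holds. An $\eta$-trajectory starting in $Z$ stays in $B_4$ by (6.1). It also satisfies
$$|Pu|'\ge1-|Pu|-\sqrt2/4\quad\text{a.e.},$$
and the right-hand side is positive when $|Pu|\le1/2$. This gives property 2. Finally,
$$|PUu|=\bigl|1+i-|Pu|\bigr|\ge1,$$
so $\|Uu\|\ge1/\sqrt2>\eta$. This gives property 3.

In the remaining cases $S$ lies in a line. Let $L$ be the linear span of $S$, which is finite-dimensional, and let $L^\perp\subset X^*$ be its annihilator. In each case we fix a bounded minimizing sequence $\{z_j\}$ and a number $\theta>0$. We put $v_j=z_j/\theta$ and $M=\max\{1,\sup_j\|v_j\|\}$.

Given $p$ and $s$, take $q=(1-\epsilon)p$ and $\sigma=\epsilon\theta$, with $\epsilon\in(0,1)$ so small that $B(q,3M\sigma)\subset B(p,s)$. By convexity,
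$$F(v_j)=f((1-\epsilon)p+\epsilon z_j)\to m.$$
Moreover, $\operatorname{argmin}F\subset L$. We shall arrange that $Z\cap L=\emptyset$, so that property 3 is automatic.

*Case 2: some $l\in L^\perp$ does not tend to zero along some bounded minimizing sequence.* After passing to a subsequence and normalizing, we may assume that $\|l\|=1$ and $l(z_j)\ge\theta>0$. Take $\eta=1/2$ and
$$G=\{u:\|u\|<3M,\ l(u)>0\},\qquad Z=\{u\in B_{2M}:l(u)\ge1/2\}.$$
Let $E$ be the interior of $Z$, which contains every $v_j$.

We have $F>m$ on $G$. Put $Uu=\xi(F(u))-u$, where $\xi$ is given by Lemma 4.2 for $F$ and $\{v_j\}$. Property 1 follows from (2.1). The closed convex set $Z$ contains $\operatorname{conv}\{v_j\}+B_\eta$, so property 2 follows from (6.1).

*Case 3: every $l\in L^\perp$ tends to zero along every bounded minimizing sequence.* Since (W) fails, some bounded minimizing sequence $\{z_j\}$ stays at a positive distance from $S$. It has no convergent subsequence. As $L$ is finite-dimensional, after discarding finitely many terms we have $\operatorname{dist}(z_j,L)\ge\theta>0$.

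Take $a$ and $\eta$ as in Lemma 6.1. By the assumption of this case, and since $q\in L$, for each $l\in L^\perp$ there is $\mu(l)>m$ such that
$$\|u\|\le3M,\quad F(u)\le\mu(l)\quad\Longrightarrow\quad|l(u)|\le\eta. \tag{7.2}$$

Put $y_k=0$ and $l_k=0$ for $k<0$. For $k=0,1,\dots$ in turn, choose $y_k$ among the points $v_j$ so that $F(y_k)\le\mu(l_i)$ for all $0\le i<k$. Since $\operatorname{dist}(y_k,L)\ge1$, we can then choose $l_k\in L^\perp$ with $\|l_k\|\le1$ and $l_k(y_k)=1$.

Condition (a) of Lemma 6.1 is trivial, and (b) follows from (7.2). If $\|u\|<3M$ and $l_k(u)>2a$, then (7.2) gives
$$F(u)>\mu(l_k)\ge F(y_{k+1}),$$
which is (c). Take $U$, $G$ and $Z$ from that lemma. Let $E$ be the interior of $E_0$, which contains $y_0$. Applying the lemma successively for $k=0,1,\dots$ gives property 2, because each stage lasts at least one unit of time. Finally, $Z\cap L=\emptyset$, since all $l_k$ vanish on $L$. ◇

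*Proof of (ii).* Say that $V\in\mathcal A_c$ has property (Q) if there are $\delta>0$, a closed set $Z$ and a nonempty open set $E\subset Z$ such that all $\delta$-trajectories starting in $E$ stay in $Z$, and $V$ has no zero in $Z\cap S$.

We claim that the set $\mathcal E$ of fields without property (Q) is porous. Each $V\in\mathcal E$ has a zero in $S$, since otherwise we could take $E=Z=X$. So we may assume that $S\neq\emptyset$, and let $\kappa$ be given by Lemma 7.1.

Suppose first that $S\subset B_{n-1}$ for some $n$. Let $V\in\mathcal E$ and $\gamma\in(0,1]$, and let $p\in S$ be a zero of $V$. Choose $s\in(0,1]$ with $\|Vx\|\le\gamma/2$ on $B(p,s)$. Take $U$ from Lemma 7.1 and glue $(\gamma/2)U$ into $V$. The resulting field $V'$ satisfies $\sup_X\|V'x-Vx\|\le\gamma$.

Up to a change of time, the $(\gamma\kappa/2)$-trajectories of $(\gamma/2)U$ are $\kappa$-trajectories of $U$. By (G) and property 3, every $W\in\mathcal A_c$ with $\|W-V'\|_n\le\gamma\kappa/4$ has property (Q). Thus Lemma 4.1(a) applies.

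Suppose next that $S$ is unbounded. Being convex, it contains a point $p$ of norm $n+2$ for each sufficiently large $n$. Apply Lemma 7.1 with $s=1$, and glue $U$ into $V$. Then $V'=V$ on $B_n$, and every $W\in\mathcal A_c$ with $\|W-V'\|_{n+3}\le\kappa/2$ has property (Q). Thus Lemma 4.1(b) applies, and the claim is proved.

By the claim and Proposition 4.3, most $V\in\mathcal A_c$ are strongly regular and have property (Q). A strongly regular field has no zero outside $S$, so such a field has no zero in $Z$. If an asymptotic $\delta$-trajectory starting in $E$ converged to a point $\bar x$, then $\bar x\in Z$ and
$$V\bar x=\lim_{t\to\infty}\bigl(x(t+1)-x(t)\bigr)=0.$$
This contradiction completes the proof of Theorem 3.5. ◇
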